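# The Sharp Sampling Threshold for Local Recovery in Nonnegative Low Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many random entries are needed to recover a nonnegative $n\times n$ matrix of rank $r$ from a nearby starting point. Such a matrix has about $2nr$ degrees of freedom. For products of sparse random nonnegative factors, we prove a sharp threshold at $\kappa_* nr/\log n$ entries, with an explicit constant $\kappa_*$. Above the threshold, Riemannian gradient descent with a nonnegative projection converges locally and linearly. Below it, the matrix is not an isolated solution. The convergence theorem holds for every strongly incoherent matrix whose zeros are evenly spread. The rank may range from a power of $\log n$ to a small power of $n$. We also show that no matrix is globally determined by so few random entries.

**AMS subject classifications:** 15A83, 60B20, 65F55

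**Key words:** Matrix completion, nonnegative matrices, tangent spaces, phase transition.

## 1 Introduction

Matrix completion is the problem of recovering a matrix $A\in\mathbb R^{n\times n}$ of rank $r$ from its entries on a set $\Omega$. We assume that each position belongs to $\Omega$ independently with probability $p$, so that $m=pn^2$ entries are observed on average. Matrices of rank $r$ form a manifold of dimension $r(2n-r)$, and this number is the usual benchmark for $m$.

Following [3, 4, 8], nuclear norm minimization is now known to recover a $\mu_0$-incoherent matrix from $O(\mu_0nr\log n)$ entries [9, 20]. For Riemannian gradient descent, the bound of Wei et al. [18] is quadratic in $r$. Cai, Lu and You [2] recently made it linear, up to logarithms.

When $A$ is nonnegative, one can solve

$$
\begin{aligned}&\text{minimize}\quad \tfrac12\|P_\Omega(X-A)\|_F^2\\&\text{subject to}\quad \operatorname{rank}(X)=r,\quad X\ge0,\end{aligned}\tag{1.1}
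$$

where $P_\Omega$ sets the entries outside $\Omega$ to zero. Song and Ng [16] treated (1.1) by adding a nonnegative projection to Riemannian gradient descent, and observed that fewer samples were then needed. Their guarantee of $O(nr^2\log^2n)$ samples does not show a saving. Its proof needs $P_\Omega$ to be injective on the tangent space, which forces $|\Omega|\ge r(2n-r)$. Completion with nonnegative factors has been studied algorithmically in [19] and geometrically, mainly for ranks up to three, in [12]. These works do not determine how many samples nonnegativity saves.

We answer this question for local recovery, in the range $(\log n)^{C}\le r\le n^\delta$. Theorem 3.1 concerns deterministic matrices that are strongly incoherent and have evenly spread zeros. It shows that the iteration of [16], with a capped step size, converges locally once about $\mu_0nr/\log n$ zeros have been observed.

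Theorem 4.1 gives a matching lower bound for random matrices. Let $A=BC^T$, where the entries of $B,C\in\mathbb R^{n\times r}$ are independent and are nonzero with probability $\sqrt{\lambda/r}$. Let the nonzero values follow a fixed law on $(0,1]$ with first two moments $m_1,m_2$. Then local recovery has a sharp threshold at

$$
m=\kappa_*\frac{nr}{\log n},\qquad \kappa_*=1+\lambda g,\qquad g=1-\Big(1-\frac{m_1^2}{m_2}\Big)^2.\tag{1.2}
$$

This is a vanishing fraction of the degrees of freedom. The restriction to local recovery is necessary, since global uniqueness always requires at least about $nr/2$ random entries (Proposition 4.1).

The proof treats the unobserved zeros as struts of a tensegrity and constructs a positive stress, as in Roth and Whiteley [13]. Rigidity theory was applied to matrix completion in [15] and to nonnegative factorization in [11]. The logarithm is related to the neighborliness thresholds of Donoho and Tanner [5], which concern a linear system with a known matrix. Here both factors move, so the stress must balance all rows and columns at once. We obtain it as a product of two multiplicative processes, inspired by Eldan's stochastic localization [6], and correct it by Gross's golfing scheme [8].

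Section 2 reduces convergence to an inequality on the tangent space. Section 3 proves that inequality. Section 4 establishes the threshold (1.2), and Section 5 lists what remains open.

## 2 The algorithm

### 2.1 Mathematical preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|$ for the operator norm. The norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ and the product $\circ$ are entrywise. Put $\operatorname{Av}_j=n^{-1}\sum_{j=1}^n$. Let $\pi_r$ be a best rank $r$ approximation, let $\pi_+$ be the entrywise positive part, and put $Y_-=\pi_+(-Y)$.

Let $T(X)$ be the tangent space of the rank $r$ manifold at $X$, and put $T=T(A)$. Let $u_i,v_j\in\mathbb R^r$ be $\sqrt n$ times the rows of the left and right singular vector matrices of $A$. Thus $\operatorname{Av}_iu_iu_i^T=\operatorname{Av}_jv_jv_j^T=I$.

The *row moments* and *column moments* of a matrix $R$ are $\rho_i=\operatorname{Av}_jR_{ij}v_j$ and $\rho'_j=\operatorname{Av}_iR_{ij}u_i$. They determine its projection onto $T$:

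$$
(P_TR)_{ij}=\langle\rho_i,v_j\rangle+\langle u_i,\rho_j'\rangle-\operatorname{Av}_a\langle u_i,u_a\rangle\langle\rho_a,v_j\rangle.\tag{2.1}
$$

Let $\mathcal Z=\{(i,j):A_{ij}=0\}$. The violation of the constraints by a direction $Z$ is measured by

$$
\nu(Z)=\|P_\Omega Z\|_F+\|(P_{\mathcal Z}Z)_-\|_F .
$$

**Lemma 2.1** ([18]; see also [16, Lemma 2.1]). *If $X$ and $Y$ have rank $r$, then $\|(I-P_{T(X)})Y\|_F\le\|X-Y\|_F^2/\sigma_r(Y)$.*

All limits are taken as $n\to\infty$. An event holds *w.h.p.* if it fails with probability $O(n^{-D})$ for every fixed $D$. Polynomially many such events can be intersected. Besides Hoeffding's inequality, we use four known facts.

* **Bernstein's inequality** [17, Theorem 6.1.1]. Let $S$ be a sum of independent centered $d_1\times d_2$ matrices of norm at most $R$. Put $v=\max(\|\mathbb ESS^T\|,\|\mathbb ES^TS\|)$, which is $\mathbb E|S|^2$ for vectors. Then $\mathbb E\|S\|\le\sqrt{2v\log(d_1+d_2)}+R\log(d_1+d_2)$. If $d_1,d_2\le n^2$, then $\|S\|\le\sqrt v\log n+R\log^2n$ w.h.p.
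* **Convex concentration** [1, Theorem 6.10]. A convex 1-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by at most $\log n$ w.h.p.
* **Seginer's theorem** [14]. For a matrix with i.i.d. centered entries, the expected operator norm is at most a constant times the expected largest norm of a row or column.
* **Negative association** [10]. If $(a_t)$ is a uniformly random rearrangement of fixed numbers and the functions $f_t\ge0$ are nondecreasing, then $\mathbb E\prod_tf_t(a_t)\le\prod_t\mathbb Ef_t(a_t)$.

### 2.2 The inexact Riemannian gradient descent method

The following is the iteration of [16, Algorithm 2.1], with the step size capped at $n$.

**Algorithm 2.1.** Given $X_0$ of rank $r$, for $l=0,1,\dots$ do

1. $G_l=P_{T(X_l)}P_\Omega(A-X_l)$;
2. $\alpha_l=\min\{n,\ \|G_l\|_F^2/\|P_\Omega G_l\|_F^2\}$, with $\alpha_l=1$ if $G_l=0$;
3. $X_{l+1}=\pi_r(\pi_+(X_l+\alpha_lG_l))$.

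Its convergence does not require $P_\Omega$ to be injective on $T$.

**Theorem 2.1.** *Suppose that for some $0<\gamma\le1$,*

$$
\nu(Z)\ge\gamma\|Z\|_F\qquad\text{for all }Z\in T.\tag{2.2}
$$

*If $\|X_0-A\|_F\le\gamma\sigma_r(A)/(24\sqrt n)$, then*

$$
\|X_l-A\|_F^2\le(1-\gamma^2/32)^l\|X_0-A\|_F^2 .
$$

*In particular, $A$ is the only nonnegative rank $r$ completion in this ball.*

*Proof.* Assume that $X_l$ lies in the ball, and drop the index from $G_l$ and $\alpha_l$. Put $\sigma=\sigma_r(A)$, $E=X_l-A$, $e=\|E\|_F$ and $\rho=\|P_\Omega E\|_F$.

We have $\alpha\ge1$. Since $\|G\|_F^2\le\rho\|P_\Omega G\|_F$, we also have $\alpha\|G\|_F^2\le\rho^2$. Lemma 2.1 gives $\langle E,G\rangle\le-\rho^2+\rho e^2/\sigma$. Hence $W=X_l+\alpha G$ satisfies

$$
\|W-A\|_F^2\le e^2-\alpha\rho^2+2\alpha\rho e^2/\sigma\le e^2-\alpha\rho^2/2+2ne^4/\sigma^2.
$$

Put $Y=\pi_+(W)$ and $s^2=\alpha\rho^2/2+\|W_-\|_F^2$. Since $A\ge0$,

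$$
\|Y-A\|_F^2\le e^2-s^2+2ne^4/\sigma^2.\tag{2.3}
$$

On $\mathcal Z$ we have $E=W-\alpha G$, so $\nu(E)\le2\sqrt\alpha\rho+\|W_-\|_F\le3s$. Lemma 2.1 also gives $\|E-P_TE\|_F\le2e^2/\sigma$. Applying (2.2) to $P_TE$ yields $\gamma e\le3s+6e^2/\sigma$. Therefore $s\ge\gamma e/4$, and in particular $\|Y-A\|_F\le e$.

It follows that $X_{l+1}$ has rank $r$ and that $e'=\|X_{l+1}-A\|_F\le2e$. Let $t=\|Y-X_{l+1}\|_F$. Since $Y-X_{l+1}\perp T(X_{l+1})$, Lemma 2.1 gives

$$
\|Y-A\|_F^2\ge e'^2+t^2-2te'^2/\sigma\ge e'^2-16e^4/\sigma^2 .
$$

With (2.3), this yields $e'^2\le e^2(1-\gamma^2/16+18ne^2/\sigma^2)\le e^2(1-\gamma^2/32)$. Finally, every nonnegative rank $r$ completion is a fixed point of the algorithm. □

## 3 The sampling complexity

Let $z=|\mathcal Z|/n^2$ be the density of zeros, and put $F=z^{-1}\mathbf 1_{\mathcal Z}$.

**Definition 3.1.** Let $\mu\ge\log n$ and $\kappa\ge1$. A nonnegative matrix $A$ is *$(\mu,\kappa)$-regular* if $z\ge1/\mu$ and there is a matrix $w$ such that the following conditions hold, together with their counterparts with rows and columns exchanged.

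* **(R1)** $|v_j|^2\le\mu r$ for all $j$, and $|\langle v_j,v_l\rangle|\le\mu\sqrt r$ for $j\ne l$.
* **(R2)** $|\operatorname{Av}_lF_{il}\langle v_l,v_j\rangle v_l-v_j|\le r^{3/8}$ for all $i,j$.
* **(R3)** $\|w\|_\infty\le\mu$, $\|P_T(w-F)\|_\infty\le r^{-1/8}$, and $\operatorname{Av}_lw_{il}^2\langle v_l,v_j\rangle^2\le\kappa r$ for all $i,j$.

Condition (R1) is a form of the strong incoherence of [4]. Condition (R2) says that the identity $v_j=\operatorname{Av}_l\langle v_l,v_j\rangle v_l$ nearly survives restriction to the zeros of any row.

**Remark 3.1.** Condition (R3) serves only to optimize the constant. Suppose that $z\ge1/\mu$, that (R1) and (R2) hold, and that $|u_i|^2,|v_j|^2\le\mu_0r$. Then $w=F$ satisfies (R3) with $\kappa=(1+o(1))\mu_0/z$.

Throughout this section, $A$ is $(\mu,\kappa)$-regular and $0<\varepsilon\le1$ is fixed. Set

$$
\beta=\varepsilon/40,\qquad b=1+\beta,\qquad\delta=\beta^2/40 ,
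$$

and assume $\mu^{C_0}\le r\le n^\delta$, where $C_0$ is a sufficiently large absolute constant. We write $f\lesssim f'$ if $|f|\le\mu^Cf'$ for an absolute constant $C$ and all large $n$. A quantity is *negligible* if its norm is $O(r^{-10})$. For example, $r^{20}n^{-\beta^2}$ is negligible. The last bound in (R3) always holds with $\mu^3$ in place of $\kappa$, so we may assume $\kappa\le\mu^3$.

Let $K=\lceil\log^8n\rceil$ and $L=\lceil6\log n\rceil$. Take independent Bernoulli samples $\Omega_1,\dots,\Omega_K$ of rate $q$ and $\Omega'_1,\dots,\Omega'_L$ of rate $q'$, where

$$
Kq=\Big(1+\frac\varepsilon2\Big)\frac{\kappa r}{n\log n},\qquad Lq'=\frac\varepsilon2\,\frac{\kappa r}{n\log n}.
$$

If $p\ge Kq+Lq'$, their union can be coupled to lie in $\Omega$. Since $\nu$ increases with $\Omega$, we may take $\Omega$ to be this union.

Put $\hat v_j=v_j/\sqrt r$. Expanding the square and using (R1) gives, for $k=1,2,3$,

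$$
|\operatorname{Av}_jf_j\hat v_j^{\otimes k}|\lesssim r^{-k/4}\qquad\text{if }\operatorname{Av}_j|f_j|\lesssim1\text{ and }\max_j|f_j|\lesssim\sqrt n.\tag{3.1}
$$

Indeed, the off-diagonal terms contribute $\lesssim r^{-k/2}$ to the square, and the diagonal terms contribute $\lesssim n^{-1/2}$.

### 3.1 Positive weights for one row

Let $\Delta^{(s)}=(b/K)(q^{-1}P_{\Omega_s}-I)w$. Fix a row $i$, and let $\xi(s)=\operatorname{Av}_l\Delta^{(s)}_{il}v_l$. We seek positive weights on the zeros of this row that reproduce the sampling fluctuation $\sum_s\xi(s)$.

For a fixed linear map $\mathcal L$, the vector $\mathcal L\xi(s)$ has variance $\lesssim\|\mathcal L\|_F^2/r$ and summands $\lesssim\|\mathcal L\|_F/\sqrt r$. Hence, w.h.p.,

$$
|\mathcal L\xi(s)|\lesssim r^{-1/2}\|\mathcal L\|_F.\tag{3.2}
$$

Let $X_j(s)$ be the sum $n^{-1}\sum_{l\ne j}\Delta_{il}^{(s)}\langle v_l,v_j\rangle$, truncated at $\pm\log^{-2}n$. Its summands are $\lesssim r^{-1/2}$. By (R3), its variance before truncation is at most $\Lambda/K$, where

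$$
\Lambda=\frac{b^2\log n}{1+\varepsilon/2}\le\log n.
$$

Bernstein's inequality shows that w.h.p. no truncation occurs. Thus $\mathbb EX_j(s)=O(n^{-2})$. A second application, over $s$, gives $\sum_sX_j(s)^2\le\Lambda+1$ w.h.p.

We also have $\operatorname{Av}_j|\Delta^{(s)}_{ij}|\lesssim1$ w.h.p., so the omitted terms $l=j$ have little effect. For fixed vectors with $|\Theta_j|\le r\sqrt n$, w.h.p.,

$$
\operatorname{Av}_jX_j(s)\Theta_j=\big(\operatorname{Av}_j\Theta_jv_j^T\big)\xi(s)+\text{negligible}.\tag{3.3}
$$

We apply (3.2) and (3.3) conditionally on the rounds before $s$.

Let $M=n^{1/2-\beta}$. Define $h_j(0)=1$ and

$$
h_j(s)=\begin{cases}h_j(s-1)(1+X_j(s)),&h_j(s-1)<M,\\ h_j(s-1),&\text{otherwise.}\end{cases}
$$

In the second case we call $j$ *frozen*. Put $h_{ij}=h_j(K)$. Then $0<h_{ij}\le2M$ and $\mathbb Eh_{ij}=1+O(1/n)$. Moreover, $h_{ij}$ depends only on the samples in row $i$ outside column $j$.

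**Lemma 3.1.** *W.h.p., for all $s\le K$,*

$$
\operatorname{Av}_jh_j(s)\le2\qquad\text{and}\qquad\operatorname{Av}_jh_j(s)\mathbf 1_{\{h_j(s)\ge M\}}\le n^{-\beta^2}.
$$

*Proof.* Define $\tilde h_j$ with the factors $1+bX_j(s)$, and freeze it at the same time as $h_j$. Bernoulli's inequality gives $0<\tilde h_j\le h_j^b\le4\sqrt n$.

Let $f$ denote $h$ or $\tilde h$. If $\operatorname{Av}_jf_j(s-1)\le2$, then (3.1)–(3.3) show that this average changes by $\lesssim r^{-1/4}$ in round $s$. By induction, both averages stay below 2.

For small $|x|$ we have $b\log(1+x)-\log(1+bx)\le b^2\beta x^2/2$. Hence $h_j^b\le\tilde h_j\exp(b^2\beta(\Lambda+1)/2)$. Since $b^4/(1+\varepsilon/2)\le1-5\beta$, the second average in the lemma is at most

$$
M^{-\beta}\operatorname{Av}_jh_j^b\le4n^{-\beta(1/2-\beta)+\beta(1-5\beta)/2}=4n^{-3\beta^2/2}.\qquad\square
$$

The error made by these weights is

$$
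\zeta_i=\operatorname{Av}_lF_{il}(h_{il}-1)v_l-\sum_{s=1}^K\xi(s).
$$

**Lemma 3.2.** *There is a deterministic set $J_i$ of $r$ columns such that, w.h.p., $|\langle\zeta_i,v_j\rangle|\lesssim r^{-1/8}$ for all $j\notin J_i$.*

*Proof.* Define a positive semidefinite matrix $\Gamma$ by

$$
a^T\Gamma a=|\operatorname{Av}_lF_{il}\langle v_l,a\rangle\hat v_l^{\otimes2}|^2 .
$$

By (3.1), $\|\Gamma\|\lesssim r^{-1}$ and $\operatorname{tr}\Gamma=r|\operatorname{Av}_lF_{il}\hat v_l^{\otimes3}|^2\lesssim r^{-1/2}$. Thus $\|\Gamma\|_F\lesssim r^{-3/4}$.

Let $J_i$ consist of the $r$ indices with the largest values of $v_j^T\Gamma v_j$. By (R1), $\|r^{-1}\sum_{j\in J_i}v_jv_j^T\|_F\lesssim\sqrt r$. The mean of these $r$ values is therefore $\lesssim r^{-1/4}$, and so is each remaining value.

Fix $j\notin J_i$. Put $c_l=F_{il}\langle v_l,v_j\rangle$ for $l\ne j$ and $c_j=0$. Consider the tensors

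$$
G_k(s)=\operatorname{Av}_lc_lh_l(s)\hat v_l^{\otimes k},\qquad0\le k\le3.
$$

Lemma 3.1 and (3.1) give $|G_3(s)|\lesssim r^{-1/4}$. The choice of $J_i$ gives $|G_2(0)|\lesssim r^{-1/8}$. Condition (R2) gives $|G_1(0)-\hat v_j|\lesssim r^{-1/8}$.

By Lemma 3.1, the frozen indices contribute negligibly to every $G_k$. So (3.2) and (3.3) give, for $k=1,2$,

$$
|G_k(s)-G_k(s-1)|\lesssim|G_{k+1}(s-1)|+r^{-10}.
$$

Sum this over $s$, first for $k=2$ and then for $k=1$. We obtain $|G_2(s)|\lesssim r^{-1/8}$ and $|G_1(s)-\hat v_j|\lesssim r^{-1/8}$ for all $s$. Finally,

$$
G_0(s)-G_0(s-1)-\langle\xi(s),v_j\rangle=\sqrt r\,\langle\xi(s),G_1(s-1)-\hat v_j\rangle+\text{negligible},
$$

which is $\lesssim r^{-1/8}$ by (3.2). The left sides sum to $\langle\zeta_i,v_j\rangle$, apart from the negligible term $l=j$. □

### 3.2 Balancing rows and columns together

Apply the same construction to the columns, with the same samples, and call the resulting weights $h'_{ij}$. Define

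$$
H_{ij}=F_{ij}h_{ij}h'_{ij},\qquad N=\frac b{Kq}\sum_{s=1}^KP_{\Omega_s}w .
$$

The matrix $H$ is nonnegative and supported on $\mathcal Z$. The matrix $N$ is supported on $\Omega$.

**Lemma 3.3.** *W.h.p., $\|H\|_F\lesssim n^{3/2}$, and $P_T(H+\beta F-N)=P_TY$ for a matrix $Y$ with $\|Y\|_\infty\lesssim r^{-1/8}$. This matrix depends only on $\Omega_1,\dots,\Omega_K$.*

*Proof.* Let $R=H-F-\sum_s\Delta^{(s)}$, so that $H+\beta F-N=R+b(F-w)$. The $i$th row moment of $R$ is

$$
\zeta_i+\operatorname{Av}_jF_{ij}h_{ij}(h'_{ij}-1)v_j .
$$

Condition on the samples in row $i$. The variables $h'_{ij}$, $1\le j\le n$, remain independent, lie in $[0,2M]$ and have mean $1+O(1/n)$. Since $\operatorname{Av}_jh_{ij}\le2$, the displayed average has variance $\lesssim rM^2/n=rn^{-2\beta}$. Its summands are $\lesssim\sqrt r\,n^{-2\beta}$. It is therefore negligible w.h.p.

The same argument gives $\operatorname{Av}_jh_{ij}h'_{ij}\le3$. Hence $\|H\|_F^2\lesssim M^2n^2\le n^3$.

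Put $Y'_{ij}=\langle\zeta_i,v_j\rangle\mathbf 1_{\{j\notin J_i\}}$. Lemma 3.2 gives $\|Y'\|_\infty\lesssim r^{-1/8}$. Since $|J_i|=r$ and $|\zeta_i|\lesssim\sqrt r$, the $i$th row moment of $Y'$ differs negligibly from $\zeta_i$.

The rows of $Y'$ are independent. Its entries have means $\lesssim r/n$ and are always bounded by a power of $n$. Truncating them at $\pm1$ changes nothing w.h.p. and changes their means by $O(1/n)$. Bernstein's inequality now shows that the column moments of $Y'$ are negligible.

Construct $Y''$ in the same way from the columns. All moments of $R-Y'-Y''$ are then negligible. By (2.1) and (R3), we may take

$$
Y=Y'+Y''+P_T(R-Y'-Y'')+bP_T(F-w).\qquad\square
$$

The remaining samples remove the error $Y$.

**Lemma 3.4.** *The following statements hold w.h.p.*

*(i) For a fixed $Y$, there are $N'$ supported on $\Omega$ and $D$ supported on $\mathcal Z$ such that*

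$$
\|N'\|_\infty\lesssim\frac nr\|Y\|_\infty,\qquad\|D\|_\infty\lesssim\|Y\|_\infty,\qquad\|P_T(Y-N'-D)\|_F\le n^{-5}\|Y\|_\infty.
$$

*(ii) Every $Z\in T$ satisfies $\|Z\|_F^2\lesssim\|P_{\mathcal Z}Z\|_F^2+(n/r)\|P_\Omega Z\|_F^2$.*

*Proof.* Let $E_{ij}$ be a matrix unit. Let $P_U,P_V$ be the projections onto the column and row spaces of $A$. Define the self-adjoint operator $\mathcal QX=P_TX-P_T(F\circ P_TX)$. We claim that

$$
\|P_TE_{ij}\|_F\lesssim\sqrt{r/n},\qquad\|\mathcal QE_{ij}\|_F\lesssim r^{-1/8}\sqrt{r/n}.\tag{3.4}
$$

The first bound follows from (R1). For the second, write $P_TE_{ij}=E_{ij}P_V+P_UE_{ij}-P_UE_{ij}P_V$. The last term has norm $\lesssim r/n$. The matrix $X=(1-F)\circ(E_{ij}P_V)$ has a single nonzero row. It satisfies $\|XP_V\|_F\le r^{3/8}/\sqrt n$ by (R2), and $\|P_UX\|_F\lesssim r/n$. The middle term is treated in the same way, which proves (3.4).

In particular,

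$$
\|Z\|_\infty\lesssim\sqrt{r/n}\,\|Z\|_F\qquad(Z\in T).\tag{3.5}
$$

(i) Put $\Delta=Y-q'^{-1}P_{\Omega'_1}Y$. Then

$$
P_TY=P_T\big(q'^{-1}P_{\Omega_1'}Y+F\circ P_T\Delta+\mathcal Q\Delta\big).
$$

For fixed $Z\in T$, Bernstein's inequality and (3.5) give $|\langle Z,\Delta\rangle|\lesssim\sqrt{n/r}\,\|Z\|_F\|Y\|_\infty$. By (3.4), it follows that $\|P_T\Delta\|_\infty\lesssim\|Y\|_\infty$ and $\|\mathcal Q\Delta\|_\infty\le\|Y\|_\infty/3$.

Repeat this step with $\mathcal Q\Delta$ and $\Omega_2'$ in place of $Y$ and $\Omega'_1$, and continue for $L$ rounds. Let $N'$ be the sum of the first terms and $D$ the sum of the second terms. The final remainder has entries at most $n^{-6}\|Y\|_\infty$.

(ii) Let $T_0\subset T$ be spanned by the eigenvectors of $\mathcal Q$ with eigenvalue at least $1/2$. Then $\|P_{T_0}E_{ij}\|_F\le2\|\mathcal QE_{ij}\|_F$. Bernstein's inequality and (3.4) give

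$$
\|P_{T_0}(q'^{-1}P_{\Omega'_1}-I)P_{T_0}\|\le\tfrac12,\qquad\|q'^{-1}P_TP_{\Omega_1'}P_T\|\lesssim1.
$$

Write $Z=Z_0+Z_1$ with $Z_0\in T_0$ and $Z_1\perp T_0$. These bounds give

$$
\|Z_0\|_F^2\lesssim q'^{-1}\|P_{\Omega'_1}Z_0\|_F^2\lesssim(n/r)\|P_\Omega Z\|_F^2+\|Z_1\|_F^2.
$$

Since $I-\mathcal Q$ is positive semidefinite on $T$, we also have $\frac12\|Z_1\|_F^2\le\langle Z,(I-\mathcal Q)Z\rangle=z^{-1}\|P_{\mathcal Z}Z\|_F^2$. □

We can now prove the main recovery result.

**Theorem 3.1.** *There is an absolute constant $C_0$ such that, for each $0<\varepsilon\le1$, some $\delta>0$ has the following property. Let $A$ be $(\mu,\kappa)$-regular, let $\mu^{C_0}\le r\le n^\delta$, and suppose that*

$$
m\ge(1+\varepsilon)\,\kappa\,\frac{nr}{\log n}.
$$

*Then w.h.p. (2.2) holds with $\gamma=1/(nr)$. Consequently, Algorithm 2.1 converges linearly to $A$ from every rank $r$ matrix $X_0$ with $\|X_0-A\|_F\le\sigma_r(A)/(24n^{3/2}r)$.*

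*Proof.* Apply Lemma 3.4(i) to the matrix $Y$ of Lemma 3.3, and put

$$
W=H+\beta F-N-N'-D,\qquad W'=W-\tfrac\beta2\mathbf 1_{\mathcal Z}.
$$

Then $\|P_TW\|_F\le n^{-5}$. The matrix $W'$ is supported on $\Omega\cup\mathcal Z$. It is nonnegative outside $\Omega$, because $F\ge\mathbf 1_{\mathcal Z}$ and $\|D\|_\infty=o(1)$. Since $|\Omega|\lesssim nr$ and the entries of $N,N'$ are $\lesssim n/r$, we have $\|W'\|_F\lesssim n^{3/2}$.

Let $Z\in T$. Then

$$
\langle W',Z\rangle\ge-\|W'\|_F\,\nu(Z),\qquad\langle\mathbf 1_{\mathcal Z},Z\rangle\ge\|P_{\mathcal Z}Z\|_1-2n\,\nu(Z).
$$

As $\langle W,Z\rangle\le n^{-5}\|Z\|_F$, it follows that

$$
\|P_{\mathcal Z}Z\|_1\lesssim n^{3/2}\nu(Z)+n^{-5}\|Z\|_F .
$$

Multiplying by (3.5) bounds $\|P_{\mathcal Z}Z\|_F^2$. Lemma 3.4(ii) then gives

$$
\|Z\|_F^2\lesssim n\sqrt r\,\nu(Z)\|Z\|_F+n^{-5}\|Z\|_F^2.
$$

Hence $\|Z\|_F\le nr\,\nu(Z)$, and Theorem 2.1 applies. □

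## 4 Sharpness of the sampling bound

### 4.1 Sparse random factors

Fix $\lambda>0$ and a law on $(0,1]$ with moments $m_1,m_2$. Let $A_{ij}=\langle x_i,y_j\rangle$, where all coordinates of the vectors $x_i,y_j\in\mathbb R^r$ are independent. Each coordinate is drawn from the given law with probability $\theta=\sqrt{\lambda/r}$ and is zero otherwise. In this section $\sigma^2=\theta m_2-\theta^2m_1^2\asymp r^{-1/2}$ denotes its variance.

For the uniform law this is a sparse version of the synthetic model of [16], and $\kappa_*=1+15\lambda/16$. For binary factors, $\kappa_*=1+\lambda$. We take $\mu=\log^2n$ and $\mu^{C_0}\le r\le n^\delta$, with $\delta$ small.

Call a vector $x$ *typical* if its support size, $\sum_tx_t$ and $|x|^2$ are within $\mu r^{1/4}$ of their means. W.h.p. all $2n$ vectors are typical, and any two of their supports share at most $\log n$ coordinates.

We now choose the weight in (R3). Put $\ell(s)=m_1s/m_2$ and

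$$
\psi(s,s')=\ell(s)\mathbf 1_{\{s'>0\}}+\mathbf 1_{\{s>0\}}\ell(s')-\ell(s)\ell(s'),\qquad\Psi(x,y)=\sum_t\psi(x_t,y_t).
$$

Let $w(x,y)=\kappa_*-\Psi(x,y)$ and $w_{ij}=w(x_i,y_j)$.

The function $\psi$ vanishes if $ss'=0$, and otherwise equals $1-(1-\ell(s))(1-\ell(s'))$. For independent $s,s'$ from the given law, this gives $\mathbb E\psi=\mathbb E\psi^2=g$ and $\mathbb E[\psi s'\mid s]=m_1$. So, for typical $x$, both the mean and the variance of $\Psi(x,\cdot)$ are $\lambda g+O(\mu r^{-1/4})$. Thus

$$
\mathbb E_yw(x,y)-1\lesssim r^{-1/4},\qquad\mathbb E_yw(x,y)^2=\kappa_*+o(1).\tag{4.1}
$$

**Lemma 4.1.** *W.h.p., $A$ has rank $r$ and is $(\mu,\kappa_*+o(1))$-regular.*

*Proof.* Let $G=\mathbb Eyy^T=\sigma^2I+\theta^2m_1^2\mathbf 1\mathbf 1^T$. Then $G^{-1}=\sigma^{-2}(I-c\mathbf 1\mathbf 1^T)$ with $0\le c\le1/r$, and $G^{-1}\mathbf 1=O(1)\mathbf 1$.

By Hoeffding's inequality, each average below differs from the corresponding expectation by at most $r^{O(1)}n^{-1/3}$, which is negligible for small $\delta$. In particular, both factors have rank $r$. Up to negligible errors and a change of orthonormal basis, $u_i=G^{-1/2}x_i$ and $v_j=G^{-1/2}y_j$. The formula for $G^{-1}$ gives (R1), with $|v_j|^2\le(1+o(1))r$.

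Fix $x=x_i$ with support $S$. The density of zeros in row $i$ is $(1-\theta)^{|S|}$, up to a negligible error. Both this density and $z$ equal $e^{-\lambda}+O(\mu r^{-1/4})$.

Let $\mathcal E$ be spanned by $\mathbf 1$ and the coordinate vectors in $S$. Let $\omega$ be a bounded function of $(y_t)_{t\in S}$, and put

$$
M_\omega=G^{-1/2}\,\mathbb E[\omega\,yy^T]\,G^{-1/2}.
$$

This symmetric matrix has norm at most $\|\omega\|_\infty$. By independence of the coordinates, it acts on $\mathcal E^\perp$ as the scalar $\mathbb E\omega$. Also $|P_{\mathcal E}v_j|\lesssim\sigma^{-1}\lesssim r^{1/4}$, since $|P_{\mathcal E}y_j|\lesssim1$. Hence

$$
|M_\omega v_j-(\mathbb E\omega)v_j|\lesssim r^{1/4}\|\omega\|_\infty.
$$

Taking $\omega=z^{-1}\mathbf 1_{\{y_S=0\}}$ gives (R2). Next take $\omega=w^2$, set to zero when the supports share more than $\log n$ coordinates. With (4.1), this gives the last bound in (R3). The overlap bound also gives $\|w\|_\infty\le\mu$.

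It remains to bound $P_T(w-F)$. Put $\rho(x)=\mathbb E_y[(w-F)y]$. Its coordinates outside $S$ all equal $\theta m_1\mathbb E_y(w-F)\lesssim\theta r^{-1/4}$. For $t\in S$ we have $Fy_t=0$, so

$$
\rho(x)_t=\theta m_1\Big(\kappa_*-\sum_{t'\ne t}\mathbb E_y\psi(x_{t'},y_{t'})\Big)-\theta m_1\lesssim\theta r^{-1/4}.
$$

Both $\langle\mathbf 1,G^{-1}y_j\rangle$ and $\sum_{t\in S}|(G^{-1}y_j)_t|$ are $\lesssim1/\theta$. So the first term of (2.1) is $\langle\rho(x_i),G^{-1}y_j\rangle\lesssim r^{-1/4}$. The second term is symmetric to the first.

For the third term, permutation invariance gives $\mathbb E[x\rho(x)^T]=c_1I+c_2\mathbf 1\mathbf 1^T$ with $c_1,c_2\lesssim\theta^2r^{-1/4}$. Since $\langle G^{-1}x_i,G^{-1}y_j\rangle\lesssim\theta^{-2}$, this term is also $\lesssim r^{-1/4}$. The conditions on the columns follow by symmetry. □

### 4.2 The threshold

Below the threshold we construct a feasible direction by interpolation.

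**Lemma 4.2.** *Fix $0<\beta<1/2$ and let $\delta$ be small enough. Let $N\le\kappa_*r/\log n$ and $r'=(1-o(1))r$. Let $y_1,\dots,y_N\in\mathbb R^{r'}$ have independent coordinates as above, and fix $\tau\in\mathbb R^N$ with $\|\tau\|_\infty\le\mu$. W.h.p. the vectors $\mathbf 1,y_1,\dots,y_N$ are linearly independent, and the shortest vector $a$ with $\langle a,\mathbf 1\rangle=0$ and $\langle a,y_l\rangle=\tau_l$ for all $l$ satisfies*

$$
\sigma^2|a|^2\le(1+2\beta)|\tau|^2/r,\qquad\|a\|_\infty\lesssim r^{-1/4}.
$$

*Proof.* Let $Y$ have rows $Y_l=y_l-\theta m_1\mathbf 1$. Append the row $\sigma\mathbf 1$ to obtain $\hat Y$. We first show that w.h.p.

$$
\|\hat Y\hat Y^T-\sigma^2rI\|\le\beta\sigma^2r.\tag{4.2}
$$

The diagonal entries are $(1+o(1))\sigma^2r$. The rest of the last row has norm $\sigma|Y\mathbf 1|$. By convex concentration this is at most $\sigma^2\sqrt{Nr}+\sigma\sqrt r\log n=o(\sigma^2r)$.

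Partition the rows of $Y$ into sets $I$ and $J$. Seginer's theorem and convex concentration give $\|Y_J\|=O(\sigma\sqrt r)$. Condition on $Y_J$ and expand $Y_IY_J^T$ in the entries of $Y_I$. The summands have norm at most $\|Y_J\|$, and the variance parameter is at most $\sigma^2N\|Y_J\|^2$. Bernstein's bound on the mean and convex concentration give, w.h.p.,

$$
\|Y_IY_J^T\|\le C(\sigma\sqrt{N\log r}+\log n)\|Y_J\|\le C'(\sqrt{\kappa_*\delta}+o(1))\sigma^2r.
$$

By Markov's inequality, w.h.p. this holds for all but a fraction $1/n$ of the partitions. The left side never exceeds $r^2$. The off-diagonal part of $YY^T$ is four times the average of these blocks, padded with zeros. This proves (4.2) for small $\delta$.

Write $a=\hat Y^Tc$ with $c=(\hat Y\hat Y^T)^{-1}(\tau,0)$. Then (4.2) gives the bound on $|a|$, and also $|c|\lesssim1$. Let $a^{(l)}$ be the solution with equation $l$ omitted. Then

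$$
c_l=\frac{\tau_l-\langle a^{(l)},Y_l\rangle}{\operatorname{dist}(Y_l,\text{ span of the other rows of }\hat Y)^2}.
$$

The vector $a^{(l)}$ is independent of $Y_l$ and has norm $\lesssim r^{1/4}$. Hoeffding's inequality and (4.2) give $c_l\lesssim r^{-1/4}$ for $l\le N$.

Let $c^{(t)}$ be the coefficient vector obtained after deleting column $t$ of $\hat Y$. It obeys the same bounds and is independent of that column. The Sherman–Morrison formula and Bernstein's inequality give

$$
|a_t|\le|\langle\hat Y_{\cdot t},c^{(t)}\rangle|\lesssim\sigma|c^{(t)}|+\max_{l\le N}|c^{(t)}_l|\lesssim r^{-1/4}.\qquad\square
$$

**Theorem 4.1.** *Fix $\lambda$, the law of the nonzero values, and $0<\varepsilon<1$. There is $\delta>0$ such that, for $(\log n)^{2C_0}\le r\le n^\delta$, the following statements hold with probability tending to one.*

*(i) If $m\ge(1+\varepsilon)\kappa_*nr/\log n$, then $A$ is an isolated solution of (1.1), and Algorithm 2.1 converges to it as in Theorem 3.1.*

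*(ii) If $m\le(1-\varepsilon)\kappa_*nr/\log n$, then there is a curve $X(t)=A+tZ+O(t^2)$, with $Z\ne0$ and $t\ge0$ small, of nonnegative rank $r$ matrices that agree with $A$ on $\Omega$.*

*Proof.* Part (i) follows from Lemma 4.1 and Theorem 3.1.

For (ii), monotonicity lets us assume $d:=np=(1-\varepsilon)\kappa_*r/\log n$. Put $\beta=\varepsilon/40$. With probability $1-o(1)$, every row and column has $(1+o(1))d$ samples. Also, no two columns share three sampled rows, except with probability $O(d^6/n)$. Fix such an $\Omega$. We use the description

$$
T=\{(\langle a_i,y_j\rangle+\langle x_i,b_j\rangle)_{ij}:a_i,b_j\in\mathbb R^r\}.
$$

*Step 1: a tangent direction that vanishes on $\Omega$.* Put

$$
\tau_{ij}=\kappa_*\frac{\langle\mathbf 1,x_i\rangle}{\theta m_1r}-\Psi(x_i,y_j).
$$

Each term is linear in $x_i$ or in $y_j$, so this matrix lies in $T$. Moreover, $\tau_{ij}=w_{ij}+o(1)$. By (4.1), the squares of the sampled entries in each row sum to $(\kappa_*+o(1))d$ w.h.p.

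The entry $\tau_{ij}$ depends on $y_j$ only through its coordinates in $S_i=\operatorname{supp}x_i$. Condition on these coordinates and on $x_i$, and apply Lemma 4.2 outside $S_i$. This gives a vector $a_i$, vanishing on $S_i$, with $\langle a_i,y_j\rangle=\tau_{ij}$ for $(i,j)\in\Omega$. We set $a_i=0$ if the system is singular. W.h.p., $a=a_i$ satisfies

$$
\langle a,\mathbf 1\rangle=0,\qquad\|a\|_\infty\le r^{-1/5},\qquad\sigma^2|a|^2\le V:=\frac{(1+3\beta)(1-\varepsilon)\kappa_*^2}{\log n}.\tag{4.3}
$$

Define $\tau'_{ij}$ and $b_j$ in the same way from the columns, and put

$$
\chi_{ij}=\langle a_i,y_j\rangle+\langle x_i,b_j\rangle,\qquad Z'_{ij}=\tau_{ij}+\tau'_{ij}-\chi_{ij}.
$$

Then $Z'\in T$ and $P_\Omega Z'=0$. On $\mathcal Z$ we have $Z'_{ij}=2\kappa_*+o(1)-\chi_{ij}$.

*Step 2: a joint tail bound.* Let $\mathcal G$ be the event that all factor vectors are typical, their supports overlap in at most $\log n$ coordinates, and all $a_i,b_j$ satisfy (4.3). Fix an integer $k$, a constant $t>0$, and distinct unobserved positions $(i,j_1),\dots,(i,j_k)$. We claim that

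$$
\mathbb P\big(\mathcal G,\ A_{ij_s}=0\text{ and }\chi_{ij_s}\ge t\text{ for all }s\big)\le\exp\Big(-(1-o(1))\frac{kt^2}{4V}\Big).\tag{4.4}
$$

At most $k^2$ rows are sampled by two of these columns. Condition on the factor vectors of these shared rows, on $x_i$, and on $y_{j_1},\dots,y_{j_k}$. We may assume that they are typical, have small overlaps and satisfy $A_{ij_s}=0$.

The vectors $a_i,b_{j_1},\dots,b_{j_k}$ are now independent, and

$$
\sum_s\chi_{ij_s}=\Big\langle a_i,\sum_sy_{j_s}\Big\rangle+\sum_s\langle b_{j_s},x_i\rangle .
$$

Each of these $k+1$ terms has the form $\langle a,y\rangle$, where $y\ge0$ is fixed, $\|y\|_\infty\le k$ and $\|y\|_1=O(\sqrt r)$. The values $|y|^2$ sum to $(2k+o(1))\sigma^2r$.

The law of $a$ is invariant under permutations of a set $D$ of coordinates. For $a_i$, take the complement of $S_i$. For $b_{j_s}$, take the complement of the supports of $y_{j_s}$ and of the shared rows. In each case $|D^c|=O(\sqrt r)$, and $y$ has $O(\log n)$ nonzero entries outside $D$.

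Put $u=t/(2V)=O(\log n)$. The event (4.3) is permutation invariant. On it, the coordinates outside $D$ contribute $o(1)$ to $u\langle a,y\rangle$, and the mean of $a$ over $D$ is $O(r^{-7/10})$. Negative association and a second order expansion of the exponential give

$$
\mathbb E\big[e^{u\langle a,y\rangle}\mathbf 1_{(4.3)}\big]\le\exp\Big(o(1)+(1+o(1))\frac{u^2V|y|^2}{2\sigma^2r}\Big).
$$

Multiplying these bounds and applying Markov's inequality proves (4.4).

*Step 3: removing the exceptions.* Call an unobserved zero *exceptional* if $\chi_{ij}\ge2(1-\beta)\kappa_*$. At this level, $t^2/(4V)\ge(1+3\varepsilon/4)\log n$. Take $k=\lceil3/\varepsilon\rceil$ in (4.4). A union bound over $n^{k+1}$ choices shows that, with probability $1-o(1)$, each row has fewer than $k$ exceptions. Similarly, (4.4) with one position and $t=4\kappa_*$ shows that $\chi_{ij}<4\kappa_*$ at all unobserved zeros.

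For each $(i,j)\notin\Omega$, Lemma 4.2 gives a vector $a\perp\mathbf 1$ with $|a|\lesssim r^{-1/4}$, $\langle a,y_j\rangle=1$, and $\langle a,y_l\rangle=0$ for $(i,l)\in\Omega$. By Hoeffding's inequality, $\langle a,y_l\rangle\lesssim r^{-1/4}$ for all other $l$. W.h.p. this holds for all pairs $(i,j)$ simultaneously.

For each exception $(i,j)$, add $3\kappa_*(\langle a,y_l\rangle)_l$ to row $i$ of $Z'$. The resulting matrix $Z\in T$ vanishes on $\Omega$ and is at least $2\beta\kappa_*-o(1)>0$ on $\mathcal Z\setminus\Omega$.

*Step 4: the curve.* Write $Z_{ij}=\langle\dot x_i,y_j\rangle+\langle x_i,\dot y_j\rangle$, and put $y_j(t)=y_j+t\dot y_j$. The vectors $x_i+t\dot x_i$ satisfy the sampled equations up to $O(t^2)$. For small $t$, the vectors $y_j(t)$ sampled by any one row are linearly independent. A correction of size $O(t^2)$ to each row therefore makes these equations exact.

The resulting matrix is $A+tZ+O(t^2)$. For small $t>0$ it has rank $r$ and is positive outside $\Omega$. □

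### 4.3 The scope of the results

If a row has fewer than $r$ samples, some nonzero vector in the row space of $A$ vanishes on them. Adding small multiples of it to that row gives other completions. Thus local recovery from $o(nr)$ entries needs both the nonnegativity constraint and the presence of zeros.

Global recovery at this scale is impossible even with both. The proof is the classical argument for the neighborliness of cyclic polytopes [7].

**Proposition 4.1.** *Let $A$ be any nonnegative matrix of rank $r$. If every row has at most $(r-1)/2$ samples, then there are infinitely many nonnegative completions of rank at most $r$. If $r/\log n\to\infty$, this happens w.h.p. whenever $m\le(1-\varepsilon)nr/2$.*

*Proof.* Choose polynomials $f_i$ of degree at most $(r-1)/2$ with $f_i(j)=\sqrt{A_{ij}}$ on $\Omega$. One further value of each $f_i$ can be prescribed freely. The matrix $(f_i(j)^2)$ is nonnegative and has rank at most $r$. The last assertion follows from Chernoff's bound. □

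On the other hand, special structure can give a local saving that is polynomial in $r$.

**Proposition 4.2.** *Let $r\le n^{1/5}$ be a power of 4. There is a nonnegative matrix of rank $r$ with $|u_i|^2,|v_j|^2\le8r$ and the following property. If $m\ge Cn\sqrt r\log n$ for a large absolute constant $C$, then with probability $1-o(1)$ the bound (2.2) holds for some $\gamma>0$.*

*Proof.* Consider the $\sqrt r\times\sqrt r$ grid. A *type* is a dyadic segment of a horizontal or vertical line, including single points and full lines. There are at most $3r$ types. Choose types $S_1,\dots,S_n$ so that each occurs at least $n/(8r)$ times and each full line occurs at least $n/(4\sqrt r)$ times. Put $A_{ij}=|S_i\cap S_j|$. The single points give rank $r$, and the repetitions give the incoherence bound.

With probability $1-o(1)$, the following statements and their transposes hold.

* Every row samples a copy of every full line.
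* Any three column types are sampled together by some row of each type.
* The sampling graph between the copies of any two full lines is connected.

Let $Z\in T$ satisfy $\nu(Z)=0$. Write $Z_{ij}=a_i(S_j)+b_j(S_i)$, where $a_i,b_j$ are additive set functions on the grid. For disjoint types $x,y$, let $\phi(x,y)$ be the minimum of $a_i(y)$ over rows of type $x$. Nonnegativity shows that every row of type $x$ which samples $y$ attains this minimum. Some such row samples $y$ and both its halves, so $\phi(x,\cdot)$ is additive.

For a row of type $x$, the difference $a_i-\phi(x,\cdot)$ is nonnegative at each point outside $x$. It sums to zero on every full line disjoint from $x$. These lines cover the complement of $x$, so the difference vanishes there.

The same argument applies to the columns. Since every pair of types is sampled, $Z$ vanishes on $\mathcal Z$, and $\phi$ is additive in both arguments. Extend $\phi$ to a bilinear form with zero diagonal. Replacing $a_i$ by $a_i-\phi(S_i,\cdot)$ and $b_j$ by $b_j+\phi(\cdot,S_j)$ preserves $Z$ and gives

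$$
Z_{ij}=\sum_{t\in S_i\cap S_j}\big(a_i(t)+b_j(t)\big).
$$

For each point $t$, the sampled pairs with $S_i\cap S_j=\{t\}$ connect all rows and columns containing $t$. Along these edges $a_i(t)=-b_j(t)$. Hence $Z=0$, and (2.2) follows by compactness. □

## 5 Conclusions

For sparse random nonnegative factors, local recovery has a sharp threshold at $\kappa_*nr/\log n$ samples, and projected Riemannian gradient descent attains it. The convergence theorem extends to all regular matrices.

Several questions remain open. The convergence radius and rate are polynomial in $n$ but have not been optimized. We provide no initialization at this sample size, and Proposition 4.1 shows that one would need information beyond the model (1.1). For larger ranks we expect $\log(n/r)$ to replace $\log n$, but we have not proved this. Finally, the synthetic matrices of [16] have no zeros, so the improvement observed there must come from the behavior of the iteration away from the solution.
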